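\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\title{The Lyapunov-Type Exponential Stability Criterion for Positive Definite Polynomials: Valid for Lipschitz Flows, Invalid for Lipschitz Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Tie, and Quan showed that exponential decay of a Lyapunov function $V$ along arbitrary curves forces exponential stability exactly when the radial bounds of $V$ satisfy three conditions. We show how far these conditions can be relaxed for differential equations that are Lipschitz in the state, uniformly in time. If $V$ is a positive definite polynomial, they can be dropped: in every dimension, $\dot V\le-\beta V$ implies global exponential stability of a globally Lipschitz system. For local exponential stability it suffices that $V\in C^p$ and $V\ge c|x|^p$, with no matching upper bound. The proof combines a parity argument with a lower bound: a nonnegative polynomial that does not increase along a bounded Lipschitz vector field decreases at most exponentially, at a rate independent of its coefficients. Three examples mark the limits of the improvement. It fails for a polynomial $V$ and Lipschitz maps of $\R^3$, for $V\in C^{p-1,\theta}$ with any $\theta<1$, and for log-Lipschitz vector fields.
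\end{abstract}

\noindent\textbf{Key words.} exponential stability, comparison functions, polynomial Lyapunov functions, Lipschitz systems, real algebraic geometry

\smallskip\noindent\textbf{MSC codes.} 93D23, 93D30, 34D20, 39A30, 14P25

\section{Introduction}

A Lyapunov analysis often ends with the inequality
\[
\dot V\le-\beta V,
\]
while the desired statement is the estimate
\begin{equation}\label{eq:es}
|x(t)|\le Ce^{-\eta t}|x(0)|,\qquad t\ge0.
\end{equation}
Following \cite{GTQ}, we call the passage from the first to the second \emph{migration}. It is normally justified through bounds $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$, and this justification already breaks down for $V=x_1^2+x_2^4$. We prove that for Lipschitz differential equations migration nevertheless holds, for this and every other positive definite polynomial.

Hahn's theorem \cite{Hahn} takes $\alpha_1$ and $\alpha_2$ to be multiples of the same power. Panteley and Lor\'ia \cite{PL} replaced the powers by two growth inequalities. Guo, Tie, and Quan \cite{GTQ} then found necessary and sufficient conditions for migration along arbitrary curves, one of which is that $\alpha_2/\alpha_1$ be bounded. Their necessity proof uses curves that jump, and they point out that it does not apply to a particular system. This leaves open how much is gained by a mild restriction on the dynamics. Some hypothesis on $V$ must remain, since $V=e^{-1/x^2}$ decays exponentially along $\dot x=-x^3$; compare \cite{GSW}.

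Our question concerns a given $V$ and so differs from that of converse theory. Converse results construct a polynomial Lyapunov function for an exponentially stable system on a bounded region \cite{Peet}, bound its degree \cite{ZZG}, or construct a function that certifies a prescribed rate \cite{JP}. We know of no earlier result showing that every exponentially decaying positive definite polynomial is a certificate. This matters when $V$ comes from a sum-of-squares program, whose output may have degenerate lowest or highest homogeneous parts. Linearization is no substitute, since a Lipschitz field need not have a Jacobian at the origin, and a Jacobian there says nothing about large states.

The main idea is to extract homogeneous Lyapunov functions from the topology of the sublevel sets of $V$ near each ray. A parity count shows that on every ray this topology changes at some well-defined level. A lower bound on $\dot V/V$ shows that the flow cannot erase the change. The level is therefore carried along trajectories, and it decays at rate $\beta$.

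The tools have classical sources. The proof of the lower bound adapts the induction by hypersurfaces of maximal contact from resolution of singularities \cite{Hir,BM}. It uses Bernstein-type inequalities as in \cite{RY} and holomorphic boxes in the spirit of \cite{BN}. The parity count is a relative of the mod~$2$ theorems of Sullivan \cite{Sul} and Akbulut and King \cite{AK}. Sublevel sets are compared by the interleaving argument of persistent homology \cite{CCGGO}, and uniform rates are obtained from invariant measures as in \cite{Sch}.

Our contributions are the following. (i) For a nonnegative polynomial and a bounded Lipschitz field, an upper bound on the logarithmic derivative implies a lower bound that does not depend on the coefficients (Theorem~\ref{thm:lower}). (ii) For Lipschitz differential equations, possibly time-varying, migration holds locally whenever $V\in C^p$ and $V\ge c|x|^p$. It holds globally when $V$ is a positive definite polynomial and the Lipschitz bound is global (Theorem~\ref{thm:main}). (iii) The local statement becomes false if the flow is replaced by a map of $\R^3$, if $C^p$ is weakened to $C^{p-1,\theta}$ with $\theta<1$, or if the field is only log-Lipschitz (Section~\ref{sec:limits}).

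Section~\ref{sec:form} fixes the setting. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:cont} the continuous-time criterion. Section~\ref{sec:limits} contains the examples, and Section~\ref{sec:concl} closes the paper.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm and $u_+=\max\{u,0\}$. The function $V$ is always independent of time. For a locally Lipschitz function $\Psi$, we set
\[
\Psi^+(x;v)=\limsup_{\tau\downarrow0}\frac{\Psi(x+\tau v)-\Psi(x)}{\tau}.
\]
Standard facts about semialgebraic sets are taken from \cite{BCR}.

\section{Migration over Lipschitz systems: formulation}\label{sec:form}

\begin{definition}[Feasible systems]
Let $\Omega$ be $\R^n$ or an open ball about the origin, let $V\in C^1(\Omega)$, and let $\beta,L>0$. A field $f:[0,\infty)\times\Omega\to\R^n$, measurable in $t$, is \emph{feasible} if, for all $t,x,y$,
\begin{gather*}
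f(t,0)=0,\qquad |f(t,x)-f(t,y)|\le L|x-y|,\\
\nabla V(x)\cdot f(t,x)\le-\beta V(x).
\end{gather*}
A \emph{feasible solution} is a solution of $\dot x=f(t,x)$ for a feasible $f$.
\end{definition}

Feasibility is preserved by time shifts. An estimate for all feasible solutions is therefore uniform in the initial time.

\begin{condition}[Finite order $p$]\label{cond:order}
For an integer $p\ge2$ and some $c_0>0$, the function $V$ is of class $C^p$ near the origin, $V(0)=0$, and $V(x)\ge c_0|x|^p$ near the origin.
\end{condition}

By the \L ojasiewicz inequality, every positive definite real-analytic function, and so every positive definite polynomial, satisfies Condition~\ref{cond:order} for some $p$.

\begin{remark}[The comparison pair]
Let $\alpha_1(r)$ and $\alpha_2(r)$ be the minimum and maximum of $V$ on $|x|=r$. Condition~\ref{cond:order} does not bound their ratio. For $V=x_1^2+x_2^4$ the ratio is unbounded both as $r\to0$ and as $r\to\infty$, so the criteria of \cite{Hahn,PL,GTQ} all reject this function.
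\end{remark}

\section{A lower bound on the decay of a polynomial}\label{sec:lower}

\begin{theorem}[Reverse Lyapunov inequality]\label{thm:lower}
For all $n,d$ there is a constant $C_{n,d}$ with the following property. Let $W$ be a polynomial of degree at most $d$ that is nonnegative on the unit ball $B\subset\R^n$. Let $f:B\to\R^n$ be $K$-Lipschitz, with $|f|\le K$ and $\nabla W\cdot f\le KW$ on $B$. Then
\[
\nabla W(0)\cdot f(0)\ge-C_{n,d}\,K\,W(0).
\]
\end{theorem}

There is no such bound for semialgebraic functions of bounded complexity: for $W=\sqrt{x^2+\eps^2}-x$ and $f=1$, one has $W'<0$ and $W'(0)=-W(0)/\eps$.

We shall construct a curved complex box about the origin on which $|W|$ is at most a constant times $W(0)$, and in whose normalized coordinates $f$ is bounded. Cauchy's estimate then gives the theorem.

\subsection{Boxes, data, and charts}

The proof is by contradiction, so each object in the rest of this section is a sequence with a suppressed index $\nu$. We pass to subsequences finitely many times. The relation $A\lesssim B$ means $A\le CB$ with $C$ independent of $\nu$ and of the points involved, and $A\asymp B$ means $A\lesssim B\lesssim A$. The symbol $o(1)$ refers to $\nu\to\infty$.

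A \emph{box} is a vector $\delta=(\delta_1,\dots,\delta_n)$ of positive widths, and $\delta_*=\min_i\delta_i$. A statement holds \emph{on $\delta$} if it holds on the polydisc $\{|x_i|<\eps\delta_i\}\subset\C^n$ for some $\eps>0$ independent of $\nu$. For real objects only the real points are meant. We decrease $\eps$ finitely many times.

A map is \emph{Nash on $\delta$} if it is holomorphic on $\delta$, is real at real points, and has a semialgebraic graph of complexity bounded independently of $\nu$. By the Tarski--Seidenberg theorem, this class is closed under algebraic operations, differentiation, composition, and taking implicit functions.

\begin{lemma}[Bernstein-type inequality]\label{lem:bern}
Let $a$ be a vector-valued Nash map on $\delta$. There is an integer $D$ such that, for $x$ in the polydisc and $0<t\le\eps\delta_*$,
\[
M_a(x,t):=\max_{|\alpha|\le D}t^{|\alpha|}|\partial^\alpha a(x)|\asymp\sup_{y\in\C^n,\ |y|\le t}|a(x+y)|.
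\]
If $x$ is real, the supremum may be restricted to real $y$. In particular, multiplying $t$ by a constant changes these quantities by a bounded factor.
\end{lemma}

\begin{proof}
Semialgebraic sets of bounded complexity have boundedly many components. Hence there is $D$ such that, on each complex line, each component of $a$ is constant or takes every value at most $D$ times. By Cartwright's theorem \cite[Chapter~2]{Hay}, a holomorphic function $g$ on the unit disc with this property satisfies
\[
\sup_{|\tau|\le1/2}|g(\tau)|\le C_D\max_{j\le D}|g^{(j)}(0)|.
\]
Applied to the lines through $x$, this bounds the complex supremum by $CM_a(x,t)$. Cauchy's estimates give the converse.

The maps $y\mapsto a(x+ty)/M_a(x,t)$ thus form a normal family. If the real supremum were not comparable to $M_a$, some limit of them would have a nonzero jet and vanish on a real ball, which is impossible.
\end{proof}

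The induction will not preserve a differential inequality for an analytic function. We therefore let a comparable nonsmooth function carry the inequality.

\begin{definition}[Datum]
A \emph{datum} on $\delta$ consists of a Nash map $a$, a real function $\Psi$, and a real vector field $f$ such that, on $\delta$:
\begin{itemize}
\item[(D1)] $|f_i|\lesssim\delta_i$ and $|f(x)-f(y)|\lesssim|x-y|$;
\item[(D2)] $\Psi\asymp|a|$;
\item[(D3)] $|\Psi(h(\tau))-\Psi(h(0))|\lesssim|\tau|\sup|a\circ h|$ for $-1<\tau<1$ and every \emph{arc} $h$, that is, every holomorphic map of the unit disc into the polydisc that is real on $(-1,1)$;
\item[(D4)] $\Psi^+(x;f(x))\lesssim\Psi(x)$.
\end{itemize}
\end{definition}

By (D3), $\Psi$ is locally Lipschitz. Hence (D4) is equivalent to $\Psi(\varphi_\tau x)\le e^{C\tau}\Psi(x)$ for $\tau\ge0$, where $\varphi$ is the local flow of $f$. For $0\le t\le\eps\delta_*$, put
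\[
G_t(x)=\max_{|y|\le t}\Psi(x+y)\asymp M_a(x,t).
\]
These functions satisfy
\begin{equation}\label{eq:G}
G_t^+(x;v)\lesssim G_t(x)\qquad\text{whenever }|v-f(x)|\lesssim t.
\end{equation}
For $t=0$ this is (D4). For $t>0$, (D3) on straight arcs and Lemma~\ref{lem:bern} show that $\Psi$ has Lipschitz constant $\lesssim G_t(x)/t$ on the ball of radius $2t$ about $x$. As $\tau\downarrow0$, the point $x+y+\tau v$ lies within $C\tau t$ of $\varphi_\tau(x+y)$, uniformly in $|y|\le t$. Together with (D4), this gives \eqref{eq:G}.

\begin{definition}[Chart]
A \emph{chart} for a datum on $\delta$ is a Nash map $\Phi$ on a box $\delta'$ such that $\Phi(0)=0$, $|\Phi_i|\lesssim\delta_i$, the matrices $D\Phi$ and $(D\Phi)^{-1}$ are bounded, and the field $g=(D\Phi)^{-1}f\circ\Phi$ satisfies $|g_i|\lesssim\delta_i'$.
\end{definition}

By the Schwarz lemma, a chart maps small polydiscs into small polydiscs. The triple $(a\circ\Phi,\Psi\circ\Phi,g)$ is a datum on $\delta'$. Only the Lipschitz bound on $g$ needs an argument. It follows from the identity
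\[
D\Phi(u)\bigl(g(u)-g(v)\bigr)=f(\Phi u)-f(\Phi v)-\sum_i\bigl(\partial_i\Phi(u)-\partial_i\Phi(v)\bigr)g_i(v)
\]
and Cauchy's estimate $|\partial_i\partial_j\Phi|\lesssim1/\delta_i'$. Thus charts can be composed.

Each row of $D\Phi$ has an entry of modulus $\gtrsim1$, so Cauchy's estimate also gives $\delta'_*\lesssim\delta_*$. For $s\lesssim\delta'_*$, the maps $\Phi(s\,\cdot)/s$ converge along subsequences to local biholomorphisms. By Lemma~\ref{lem:bern}, it follows that $M_{a\circ\Phi}(0,s)\asymp M_a(0,s)$.

\subsection{Construction of the box}

\begin{proposition}[Adapted chart]\label{prop:chart}
For every datum on $\delta$ and every $0<s\lesssim\delta_*$, there is, along a subsequence, a chart $\Phi$ on a box $\delta'$ such that
\[
\delta'_*\gtrsim s\qquad\text{and}\qquad|a\circ\Phi|\lesssim M_a(0,s)\ \text{ on }\delta'.
\]
\end{proposition}

\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. Order the coordinates so that $\delta_n=\delta_*$, and write $x=(x',z)$ and $f=(f',f_z)$.

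\emph{Step 1: normalization.} On the box $(\delta_1,\dots,\delta_{n-1})$ consider
\[
b(x')=\bigl(\delta_*^{|\alpha|}\partial^\alpha a(x',0)\bigr)_{|\alpha|\le D},\qquad G_{\eps\delta_*}(x',0),\qquad f'(x',0).
\]
This is a datum. Indeed, (D1) is inherited and (D2) is Lemma~\ref{lem:bern}. Property (D3) follows from that lemma and from (D3) for the arcs $(h,0)+y$. Property (D4) follows from \eqref{eq:G}, because $|f_z|\lesssim\delta_*$.

The induction hypothesis, with $\delta_*$ in place of $s$, gives a chart $\Phi'$ with widths $\gtrsim\delta_*$ on which
\[
|b\circ\Phi'|\lesssim M_b(0,\delta_*)\lesssim M_a(0,\delta_*).
\]
Since $|f'(x',z)-f'(x',0)|\lesssim\delta_*$, the map $\Phi'\times\mathrm{id}$ is a chart. After applying it, Lemma~\ref{lem:bern} lets us assume that the datum is \emph{normalized}, meaning that $|a|\lesssim M_a(0,\delta_*)$ on $\delta$.

If $M_a(0,\delta_*)=0$, we are done. Otherwise rescale $x$ and $a$, and with them $f$ and $\Psi$, so that $\delta_*=1$ and $M_a(0,1)=1$. Then $a$ converges near $0$ to a nonzero holomorphic map. Let $k$ be its order of vanishing at $0$. We treat normalized data by a second induction, on $k$. If $k=0$ or $s\gtrsim1$, the identity chart works. Assume therefore that $k\ge1$ and $s=o(1)$.

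\emph{Step 2: a hypersurface of maximal contact.} We may assume that each $\delta_i$ equals $1$ or tends to infinity. By Cauchy's estimates, the limit of $a$ depends only on the variables of the first kind. After a rotation of these variables, some component $a_1$ satisfies $|\partial_z^ka_1(0)|\asymp1$.

By the implicit function theorem, $\partial_z^{k-1}a_1$ vanishes exactly on a graph $z=\zeta(x')$, where $\zeta$ is Nash and bounded and $z_0:=\zeta(0)=o(1)$. Since $|\partial_i\zeta|\lesssim1/\delta_i$, the shear $(x',z)\mapsto(x',z+\zeta(x')-z_0)$ is a chart. It preserves $k$, and after applying it we have
\[
|\partial_z^{k-1}a_1(x',z)|\asymp|z-z_0|.
\]
Define, at complex points,
\[
\rho(x)=\max_{|\alpha|<k}|\partial^\alpha a(x)|^{1/(k-|\alpha|)},\qquad\sigma(x')=\rho(x',z_0).
\]
Then $\rho(0)=o(1)$, and by shrinking the polydisc we can make $\rho$ smaller than any given constant on it. The derivatives of $a$ of order $k$ are bounded, so Taylor's formula gives
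\begin{equation}\label{eq:taylor}
|a(x+y)|\lesssim(\rho(x)+|y|)^k,\qquad\rho(x+y)\lesssim\rho(x)+|y|.
\end{equation}
Since also $|z-z_0|\lesssim\rho(x',z)$, we obtain
\begin{equation}\label{eq:rho}
\rho(x',z)\asymp\sigma(x')+|z-z_0|.
\end{equation}

\emph{Step 3: a datum on the hypersurface.} By \eqref{eq:taylor}, $G_t\le C_1(\rho^k+t^k)$ for $t\le\eps_1$, with fixed $C_1,\eps_1$. Shrink the polydisc so that $\rho\le\eps_1$, and put
\[
R(x)=\max_{0\le t\le\eps_1}\bigl(G_t(x)-2C_1t^k\bigr).
\]
As $R\ge0$, every maximizer satisfies $t\le\rho(x)$, and $R\le C_1\rho^k$. For $t\le\rho$ we have $G_t\asymp M_a(\cdot,t)\ge t^{k-1}\rho$. Taking $t$ to be a small fixed multiple of $\rho$ gives
\begin{equation}\label{eq:R1}
R\asymp\rho^k.
\end{equation}
Applying (D3) to the arcs $h+y$ with $|y|\le\sup\rho\circ h$ gives
\begin{equation}\label{eq:R2}
|R(h(\tau))-R(h(0))|\lesssim|\tau|\sup(\rho\circ h)^k.
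\end{equation}
If $t$ is a maximizer at $\varphi_\tau x$, then \eqref{eq:G} yields $R(\varphi_\tau x)\le R(x)+(e^{C\tau}-1)G_t(x)$. Here $t\le\rho(\varphi_\tau x)$, so letting $\tau\downarrow0$ gives
\begin{equation}\label{eq:R3}
R^+(x;f(x))\lesssim R(x).
\end{equation}

Let $R_1(x')$ be the minimum of $R(x',z)$ over a small fixed interval of $z$ about $0$. By \eqref{eq:rho} and \eqref{eq:R1}, $R_1\asymp\sigma^k$, and every minimizer satisfies $|z-z_0|\lesssim\sigma(x')$. On a small enough polydisc the minimizers are therefore interior. Applying \eqref{eq:R2} to the arcs $(h,z)$ with $|z-z_0|\lesssim\sup\sigma\circ h$ shows that \eqref{eq:R2} also holds for $R_1$ and $\sigma$.

At a minimizer $z$, \eqref{eq:R3} gives $R_1^+(x';f'(x',z))\lesssim R_1(x')$. In this inequality $z$ may be replaced by $z_0$. If $\sigma(x')=0$, the two are equal. Otherwise the direction changes by $O(\sigma(x'))$, while straight arcs of radius $\sigma(x')$ show that $R_1$ has Lipschitz constant $\lesssim\sigma(x')^{k-1}$ near $x'$.

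Let $b$ now list the functions $(\partial^\alpha a_j(x',z_0))^{k!/(k-|\alpha|)}$ with $|\alpha|<k$, so that $|b|\asymp\sigma^{k!}$. We have shown that
\[
\bigl(b,\ R_1^{(k-1)!},\ f'(\cdot,z_0)\bigr)
\]
is a datum in dimension $n-1$. Put $s_1=\max\{s,\rho(0)\}=o(1)$. By \eqref{eq:taylor} and \eqref{eq:rho}, $|z_0|\lesssim s_1$ and $M_b(0,s_1)\lesssim s_1^{k!}$. The induction hypothesis gives a chart $\Phi'$ on a box $\delta'$, with widths $\gtrsim s_1$, on which $\sigma\circ\Phi'\lesssim s_1$.

\emph{Step 4: the transverse velocity.} We claim that $\Phi=\Phi'\times\mathrm{id}$ is a chart on $(\delta',s_1)$. Fix a real $u$, put $x'=\Phi'(u)$, and let $|z|\lesssim s_1$. By (D1), the vector $v=D\Phi'(u)^{-1}f'(x',z)$ satisfies $|v_i|\lesssim\delta'_i+s_1\lesssim\delta'_i$. It remains to prove that $|f_z|\lesssim s_1$.

Apply \eqref{eq:R2} to the arcs $\tau\mapsto(\Phi'(u+c\tau v),\tilde z)$, with $c$ a small constant and $\tilde z$ near $z$. This shows that the motion in $x'$ changes $R$ at a rate $O(s_1^k)$. Write $\psi(z)=R(x',z)$. By \eqref{eq:R3},
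\begin{equation}\label{eq:pin}
f_z(x',z)\,\psi'(z)\lesssim s_1^k
\end{equation}
wherever the Lipschitz function $\psi$ is differentiable.

By \eqref{eq:rho} and \eqref{eq:R1}, $\psi(z_0\pm As_1)\ge\psi(z_0)+s_1^k$ for a large constant $A$. Hence, in $|z-z_0|\le As_1$, we have $\psi'\ge s_1^{k-1}/A$ at one point and $\psi'\le-s_1^{k-1}/A$ at another. By \eqref{eq:pin}, $f_z\le Cs_1$ at the first point and $f_z\ge-Cs_1$ at the second. Since $f$ is Lipschitz, the claim follows.

On this chart $\rho\circ\Phi\lesssim s_1$, and so
\[
|a\circ\Phi|\lesssim s_1^k\lesssim M_a(0,s_1).
\]
If $s_1=s$, we are done. Otherwise $s_1=\rho(0)$, so $a(s_1\,\cdot)/s_1^k$ has a derivative of order less than $k$ with modulus $1$ at the origin. The new datum is then normalized, with smallest width $\asymp s_1\ge s$ and order less than $k$. The induction on $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
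Dividing $f$ by $K$, we may take $K=1$. If $W(0)=0$, then $\nabla W(0)=0$. So if the theorem fails, there is a sequence with $W(0)>0$ and $\nabla W(0)\cdot f(0)/W(0)\to-\infty$.

The triple $(W,W,f)$ is a datum on $(1,\dots,1)$, with (D3) given by the Schwarz lemma. Choose $s$ so small that $M_W(0,s)=W(0)$. For the chart of Proposition~\ref{prop:chart}, Cauchy's estimate gives
\[
|\nabla W(0)\cdot f(0)|=\Bigl|\sum_i\partial_i(W\circ\Phi)(0)\,g_i(0)\Bigr|\lesssim\sum_i\frac{W(0)}{\delta'_i}\,\delta'_i=nW(0),
\]
a contradiction.
\end{proof}

\section{The continuous-time criterion}\label{sec:cont}

We treat the two \emph{ends} $r\to0$ and $r\to\infty$ together. Until Theorem~\ref{thm:main}, $V$ is a polynomial that is positive definite on $\Omega$. At the end $0$, we assume Condition~\ref{cond:order} and put $P=p$. At the end $\infty$, we assume that $\Omega=\R^n$ and $V$ is radially unbounded, and put $P=\deg V$.

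Apply Theorem~\ref{thm:lower} at each time to the ball of radius $|x|/2$ about $x$, with $K=3L$. This gives a constant $\beta'$ such that every feasible field satisfies
\begin{equation}\label{eq:two}
-\beta'V(x)\le\nabla V(x)\cdot f(t,x)\le-\beta V(x)
\end{equation}
whenever that ball lies in $\Omega$.

\subsection{Homogeneous functions from sublevel sets}

Fix $\xi\ne0$ and a rational number $c$. Put $U(r,y)=V(r(\xi+y))$ and
\[
E(\lambda)=\{y:\ |y|\le\delta,\ U(r,y)\le\lambda r^c\},\qquad\lambda>0,
\]
where $\delta$ is now a positive number. \emph{Eventually} means for all small $\delta$ and, given $\delta$, for all $r$ close enough to the end. For $\lambda\le\mu$, let $m(\lambda,\mu)$ be the eventual rank of the map
\[
H_*(E(\lambda);\mathbb Q)\to H_*(E(\mu);\mathbb Q)
\]
induced by inclusion, summed over all degrees.

Hardt's theorem \cite[Theorem~9.3.2]{BCR} states that a continuous semialgebraic map is trivial over each piece of a finite semialgebraic partition of its target, compatibly with finitely many given semialgebraic subsets. We use it twice. First, the rank above is a semialgebraic function of $(\xi,\lambda,\mu,\delta,r)$ with finitely many values. So $m$ is well defined, bounded, and semialgebraic in $(\xi,\lambda,\mu)$. Second, apply it to $(r,y)\mapsto(r,|y|)$ with $\lambda$ fixed. For any two small values of $\delta$ and for $r$ close enough to the end, the inclusion between the two sets $E(\lambda)$ is then a homotopy equivalence.

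The function $m$ is nondecreasing in $\lambda$ and nonincreasing in $\mu$. Reading the arguments $0$ and $\infty$ as limits, we obtain a bounded, nondecreasing, integer-valued function
\[
N(\lambda)=m(\lambda,\infty)-m(0,\lambda).
\]
The same definitions apply to any $U\in\R[r,r^{-1},y]$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $U,\tilde U\in\R[r,r^{-1},y]$, and let $r_k$ tend to the end. Let $\Theta_k$ be uniformly bi-Lipschitz maps whose domains and images contain a fixed ball about $0$, with $\Theta_k(0)\to0$. Suppose that, for constants $A,B>0$,
\[
0<A\,U(r_k,y)\le\tilde U(r_k,\Theta_ky)\le B\,U(r_k,y).
\]
Then $N(\lambda)\le\tilde N(B\lambda)$ and $\tilde N(\lambda)\le N(\lambda/A)$. In particular, $N$ and $\tilde N$ have the same limits at $0$ and at $\infty$.
\end{lemma}

\begin{proof}
For large $k$, the map $\Theta_k$ sends $E(\lambda)$ into $\tilde E(B\lambda)$, and its inverse sends $\tilde E(\mu)$ into $E(\mu/A)$. Each time $\delta$ grows by a constant factor, which does not affect homology. Factoring inclusions through these maps gives
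\[
m(\lambda,\mu/A)\le\tilde m(B\lambda,\mu)\quad(\mu\ge B\lambda),\qquad
\tilde m(A\lambda,B\mu)\le m(\lambda,\mu)\quad(\mu\ge\lambda).
\]
Let $\mu\to\infty$ in the first inequality and $\lambda\to0$ in the second. This yields $N(\lambda)\le\tilde N(B\lambda)$. The other inequality is symmetric.
\end{proof}

\begin{lemma}[Parity]\label{lem:par}
For every $\xi\ne0$ there is a rational $c\in(0,P]$ for which $N$ is not constant.
\end{lemma}

\begin{proof}
Let $\eps$ be $r$ at the end $0$ and $1/r$ at the end $\infty$. Replace $U$ by $U+\eps^{P+1}e\cdot y$, where $e\in\R^n$. The ratio of the two functions tends to $1$, so by Lemma~\ref{lem:comp} the limits of $N$ are unchanged.

For fixed $(\delta,r)$, Sard's theorem shows that almost every $e$ has the following property: $U(r,\cdot)$ and its restriction to the sphere $|y|=\delta$ are Morse functions, and $\nabla_yU\ne0$ on that sphere. By Fubini's theorem, we can fix $e$ such that the exceptional pairs $(\delta,r)$ form a null set. This set is semialgebraic, so the property holds eventually.

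The critical points on the sphere are the solutions of
\begin{equation}\label{eq:lag}
\nabla_yU=\kappa y,\qquad y\cdot y=\delta^2.
\end{equation}
Call a point \emph{counted} if it is an interior critical point or a solution of \eqref{eq:lag} with $\kappa<0$. By Morse theory on manifolds with boundary \cite{GM}, the sublevel sets acquire one cell at each counted point and otherwise keep their homotopy type. Since the ball has Euler characteristic $1$, the number of counted points is odd.

Eventually the critical points form finitely many semialgebraic branches in $(\delta,r)$. Germs of such functions form the real closure of $\R(\delta,\eps)$, ordered so that $\delta$ is a positive infinitesimal and $\eps$ is a positive infinitesimal over $\R(\delta)$. The boundary branches are therefore exactly the solutions of \eqref{eq:lag} in the real closed field
\[
\bigcup_{q\ge1}\R((\delta^{1/q}))((\eps^{1/q})).
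\]
On each branch $U$ has a leading term $u_0\delta^\gamma r^{c'}$, with $u_0>0$ and $\gamma,c'$ rational. Interior branches do not depend on $\delta$ and have $\gamma=0$. On a boundary branch, \eqref{eq:lag} shows that the $\delta$-derivative of the value is $\kappa\delta$. Hence branches with $\gamma>0$ are not counted, and all branches with $\gamma<0$ are counted.

The branches with $\gamma<0$ come in pairs. Given one, let $q$ be the least common denominator of the exponents of $\delta$ in $(y,\kappa)$, and substitute $-\delta^{1/q}$ for $\delta^{1/q}$. Since \eqref{eq:lag} involves only $\delta^2$, the result is a solution with the same $q$ and $\gamma$. This involution has no fixed point, because some exponent is an odd multiple of $1/q$. For even $q$, this follows from minimality. For odd $q$, the exponent $1$ serves, and it occurs because $y\cdot y=\delta^2$.

Consequently the number of counted branches with $\gamma=0$ is odd. Choose $c$ so that an odd number of them have $c'=c$. Let $\lambda$ differ from all the numbers $u_0$. A counted branch eventually lies below the level $\lambda r^c$ exactly when either $r^{c'}=o(r^c)$, or $c'=c$, $\gamma=0$, and $u_0<\lambda$.

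It follows that $m(\lambda,\mu)$ equals a constant total Betti number $b_0$ when $\lambda,\mu$ are both small, and a constant $b_\infty$ when both are large. Moreover, $b_\infty-b_0$ is odd. Thus
\[
N(\infty)-N(0)=b_\infty+b_0-2m(0,\infty)
\]
is odd, and $N$ is not constant. Finally, if $c\notin(0,P]$, then the sets $E(\lambda)$ are eventually empty for every $\lambda$, or eventually the whole ball for every $\lambda$. In either case $N$ would be constant.
\end{proof}

Let $X_c$ be the set of $\xi\ne0$ for which $N$ is not constant, and define on it
\[
Z_c(\xi)=\inf\{\lambda:\ N(\lambda)>N(0)\}\in(0,\infty).
\]
The set $X_c$ and the function $Z_c$ are semialgebraic. Rescaling $r$ and $y$ shows that $X_c$ is a cone and that $Z_c(\tau\xi)=\tau^cZ_c(\xi)$ for $\tau>0$. By Lemma~\ref{lem:par}, the cones $X_c$ with rational $c\in(0,P]$ cover $\R^n\setminus\{0\}$.

\subsection{Validity of the criterion}

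\begin{proposition}[Contraction at an end]\label{prop:end}
For $0<\eta<\beta/P$ there is an integer $T\ge1$ such that $|x(T)|\le e^{-\eta T}|x(0)|$ for every feasible solution with $|x(0)|$ close enough to the end.
\end{proposition}

\begin{proof}
Let $\Gamma$ be the set of locally uniform limits on $[0,\infty)$ of curves $x_k(\cdot)/r_k$, where the $x_k$ are feasible solutions and $r_k=|x_k(0)|$ tends to the end. Every $\omega\in\Gamma$ satisfies $e^{-Lt}\le|\omega(t)|\le e^{Lt}$. By the Arzel\`a--Ascoli theorem and a diagonal argument, $\Gamma$ is a compact metrizable space. The map $S\omega=\omega(1+\cdot)/|\omega(1)|$ sends $\Gamma$ continuously into itself.

Given $\omega\in\Gamma$ and $t\ge0$, let $\varphi^k$ be the transition map from time $0$ to time $t$ of the field that generates $x_k$. Put
\[
\Theta_k(y)=r_k^{-1}\varphi^k\bigl(r_k(\omega(0)+y)\bigr)-\omega(t).
\]
By Gronwall's inequality and \eqref{eq:two}, Lemma~\ref{lem:comp} applies to the functions $U$ based at $\omega(0)$ and $\omega(t)$, with $A=e^{-\beta't}$ and $B=e^{-\beta t}$. Hence, if $\omega(0)\in X_c$, then
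\begin{equation}\label{eq:Z}
\omega(t)\in X_c,\qquad Z_c(\omega(t))\le e^{-\beta t}Z_c(\omega(0)).
\end{equation}

Suppose that the proposition fails. Then for every $T$ some $\omega_T\in\Gamma$ satisfies $\ln|\omega_T(T)|\ge-\eta T$. The number $\ln|\omega(T)|$ is the $T$th Birkhoff sum under $S$ of the continuous function $\ell(\omega)=\ln|\omega(1)|$. A limit of the empirical measures of the $\omega_T$ is thus an invariant probability measure with $\int\ell\ge-\eta$. Passing to an ergodic component, we may take it to be ergodic.

The countably many Borel sets
\[
\{\omega:\ \omega(0)\in X_c,\ 1/J\le Z_c(\omega(0))\le J\},\qquad c\in\mathbb Q\cap(0,P],\ J\in\mathbb N,
\]
cover $\Gamma$, so one of them has positive measure. Almost every point of this set returns to it infinitely often. At a return time $j$, homogeneity and \eqref{eq:Z} give
\[
|\omega(j)|^c/J\le Z_c(\omega(j))\le Je^{-\beta j}.
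\]
Birkhoff's theorem now yields $\int\ell\le-\beta/c\le-\beta/P<-\eta$, a contradiction.
\end{proof}

\begin{theorem}[Continuous-time criterion]\label{thm:main}
Let $n\ge1$ and $\beta,L>0$.
\begin{itemize}
\item[(i)] Let $V$ satisfy Condition~\ref{cond:order}. For every $\eta\in(0,\beta/p)$ there are $C,r_0>0$ such that \eqref{eq:es} holds for all feasible solutions with $|x(0)|\le r_0$.
\item[(ii)] Let $\Omega=\R^n$, let $V$ be any positive definite polynomial, and let $p$ be as in Condition~\ref{cond:order}. For every $\eta\in(0,\beta/\max\{p,\deg V\})$ there is $C$ such that \eqref{eq:es} holds for all feasible solutions.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $V_p$ be the Taylor polynomial of $V$ of degree $p$ at $0$. Both $V-V_p$ and $\nabla(V-V_p)\cdot f$ are $o(|x|^p)$, uniformly over feasible $f$. On a small enough ball we may therefore replace $V$ by $V_p$, at the cost of an arbitrarily small decrease in $\beta$. Now iterate Proposition~\ref{prop:end} at the end $0$. Between multiples of $T$, the norm grows by at most the factor $e^{LT}$.

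(ii) We may assume that a feasible field exists. We first show that $V$ is radially unbounded. Let $v_0=\min_{|x|=1}V>0$, and let $|x|>1$. At a large time, the image of the segment $[0,x]$ under the flow lies in $\{V<v_0\}$. It is connected and contains $0$, so it lies in the unit ball. The solution from $x$ thus meets the unit sphere, necessarily at a time $t\ge L^{-1}\ln|x|$. This gives $V(x)\ge v_0|x|^{\beta/L}$.

Proposition~\ref{prop:end} therefore applies at both ends, and by passing to a common multiple we may use the same $T$. Each step from $x(jT)$ to $x((j+1)T)$ contracts the norm by $e^{-\eta T}$, unless $x(jT)$ lies in a fixed compact annulus. On that annulus $V$ lies between two positive constants, and every step reduces $V$ by at least the factor $e^{-\beta T}$. The number of exceptional steps is thus bounded independently of the solution. Each of them increases the norm by at most the factor $e^{LT}$, and \eqref{eq:es} follows.
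\end{proof}

\begin{remark}[Rate and constants]
The threshold $\beta/p$ cannot be raised in general, as $V=|x|^p$ with even $p$ and $f=-\beta x/p$ shows. The constants $C$ and $r_0$ do not depend on the feasible field. They come from compactness arguments and are not explicit.
\end{remark}

\section{Limits of the improvement}\label{sec:limits}

\subsection{The discrete-time criterion fails}

Over arbitrary curves, the discrete-time criterion of \cite{GTQ} accepts more functions $V$ than the continuous-time one. For polynomials and Lipschitz dynamics the order is reversed, since Theorem~\ref{thm:main} applies to the following function.

\begin{theorem}[A polynomial counterexample for maps]\label{thm:map}
Consider the positive definite polynomial
\[
V(x,y,z)=(xz-y^4)^2+y^4z^2+x^{12}+z^{12}.
\]
For every $\beta>0$ there is a globally Lipschitz map $F:\R^3\to\R^3$ with $V\circ F\le e^{-\beta}V$ whose fixed point $0$ is not locally exponentially stable.
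\end{theorem}

\begin{proof}
Choose $K$ with $K^2\ge6e^\beta$ and $K>0$. Put $q=\sqrt{x^2+y^4}$, and define $F=(X,Y,Z)$ by
\[
Y=\bigl(\min\{|y|,\,1/K-|y|\}-K|x|\bigr)_+,\qquad X=\min\{Kq,Y\},\qquad Z=Y^4/X,
\]
with $Z=0$ where $Y=0$. On the open set $\{Y>0\}$ we have
\[
Y\le|y|<1/K,\qquad|x|<|y|/K,\qquad Y^2\le q,\qquad Z\le Y^2\le X\le Y.
\]
On this set $Z=\max\{Y^4/(Kq),Y^3\}$, and $Y^2\le q$ shows that $F$ has a bounded derivative almost everywhere. Since $F$ is locally Lipschitz there, continuous everywhere, and zero elsewhere, it is globally Lipschitz.

Let $Y>0$. Minimizing the first two terms of $V$ over $z$ gives $V\ge y^{12}/q^2$. On the other hand,
\[
V\circ F=Y^{12}/X^2+X^{12}+Z^{12}\le3Y^{12}/X^2.
\]
If $X=Kq$, this is at most $3V/K^2$. If $X=Y$, it is at most $3y^{10}\le3(q^2/y^2)V\le6V/K^2$. In both cases $V\circ F\le e^{-\beta}V$.

By induction on $j$, we have $F^j(0,r,0)=(0,r,0)+O(r^2)$ as $r\downarrow0$, for each fixed $j$. An exponential estimate would then force $Ce^{-\eta j}\ge1$ for all $j$, which is impossible.
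\end{proof}

\begin{proposition}[Three is the least dimension]
Let $n\le2$, let $V$ be a positive definite polynomial, and let $F$ be a Lipschitz map with $V\circ F\le e^{-\beta}V$ for some $\beta>0$. Then $0$ is locally exponentially stable for $F$.
\end{proposition}

\begin{proof}
Suppose not. Then for every $T$ there are arbitrarily small $x$ with $|F^j(x)|\ge|x|/2>0$ for all $j\le T$. Hence there is a limit $\omega(j)=\lim_kF^j(x_k)/|x_k|$, with $x_k\to0$, such that $|\omega(j)|\ge1/2$ for all $j$.

The lowest homogeneous part $H$ of $V$ satisfies $H(\omega(j))\to0$. So the directions of $\omega(j)$ approach the zero rays of $H$, of which there are finitely many. Shift and normalize $\omega$ at times $i\to\infty$ for which $|\omega(i)|\le2\inf_{j\ge i}|\omega(j)|$. After passing to a limit, we may assume that every $\omega(j)$ lies on a zero ray.

The minimum of $V$ on $|x|=r$, within a small fixed angle of a zero ray, is asymptotic to $ur^c$ as $r\to0$, with $u,c>0$. These constants do not depend on the angle, because $H>0$ on the nearby rays. Let $u_j,c_j$ be the constants for the ray through $\omega(j)$.

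Put $r=|x_k|$. For large $k$, the map $F$ sends the ball of radius $\delta r$ about $r\omega(j)$ into a ball of radius $O(\delta r)$ about $r\omega(j+1)$. Compare the minima of $V$ on these balls, and let $k\to\infty$ and then $\delta\to0$. We find that $c_{j+1}\ge c_j$, and that in the case of equality
\[
u_{j+1}|\omega(j+1)|^{c_j}\le e^{-\beta}u_j|\omega(j)|^{c_j}.
\]
There are only finitely many pairs $(u_j,c_j)$, so $\omega(j)\to0$, a contradiction.
\end{proof}

\subsection{The regularity assumptions}

\begin{proposition}[Smoothness of $V$]
For every integer $p\ge2$ and every $\theta\in(0,1)$, there are a semialgebraic function $V\in C^{p-1,\theta}$ and an autonomous Lipschitz field on the unit disc such that $V(0)=0$, $V\ge|x|^p/3$, and $\dot V\le-V$, but the equilibrium $0$ is not locally exponentially stable.
\end{proposition}

\begin{proof}
Take a rational $\kappa$ with $0<\kappa\le(1-\theta)/(p+2)$. Write $r=|x|$, $u=x_2/r$, and $w=\sqrt{u^2+r^{2\kappa}}$, and let $e_2=(0,1)$. Put
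\[
V=\frac{r^p}{u+w}=r^{p-2\kappa}(w-u),\qquad f=-u^2x+rw\Bigl(e_2-\frac{ux}{r}\Bigr),
\]
both extended by $0$ at the origin. Since $u+w\le3$, we have $V\ge r^p/3$. Since $w\ge r^\kappa$, the derivatives of $V$ of order $j$ are $O(r^{p-2\kappa-j(1+\kappa)})$. Those of order $p-1$ are thus $O(r^\theta)$, and those of order $p$ are $O(r^{\theta-1})$. Hence $V\in C^{p-1,\theta}$.

The function $rw=\sqrt{x_2^2+r^{2+2\kappa}}$ is Lipschitz and $O(r)$, so $f$ is Lipschitz. Along solutions, $\dot r=-u^2r$ and $\dot u=(1-u^2)w$. Therefore
\[
\frac{\dot V}{V}=-pu^2-(1-u^2)+\kappa u^2\,\frac{w-u}{w}\le-1-(p-1-2\kappa)u^2\le-1.
\]
Finally, $|f(r,0)|=r^{1+\kappa}$. By Gronwall's inequality, the solution from $(r,0)$ moves by $o(r)$ in any fixed time, which rules out \eqref{eq:es}.
\end{proof}

\begin{proposition}[Regularity of the field]
For $V=x^2+y^4$ there is an autonomous field near the origin, with modulus of continuity $O(h\ln(1/h))$, such that $\dot V\le-V$ but the equilibrium $0$ is not locally exponentially stable.
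\end{proposition}

\begin{proof}
On the disc of radius $1/e$, write $\ell=\ln(1/|y|)$ and take
\[
\dot x=-x,\qquad\dot y=g(x,y)=-\frac{y^3}{y^2+\ell^2x^2},\qquad g(x,0)=0.
\]
Then $|g|\le|y|$, $\partial_yg$ is bounded, and $|\partial_xg|\le\ell$. These bounds give the stated modulus.

If $\ell|x|\le|y|$, then $\dot V\le-2x^2-2y^4$. Otherwise $y^4\le(\ell y)^2x^2\le x^2$, and $\dot V\le-2x^2\le-V$. Along the solution from $(r,r)$, we have $|\dot y|/y\le e^{2t}/\ln^2r$. Hence $y(t)/r\to1$ as $r\downarrow0$ for each fixed $t$, which rules out \eqref{eq:es}.
\end{proof}

\section{Conclusions}\label{sec:concl}

The conditions of \cite{GTQ} are exact for arbitrary curves. For globally Lipschitz differential equations and positive definite polynomials they can be dropped, and for local stability Condition~\ref{cond:order} replaces them. The examples show that this gain does not extend to Lipschitz maps in dimension three, to functions of class $C^{p-1,\theta}$, or to log-Lipschitz fields. We leave open explicit bounds on $C_{n,d}$ and on the overshoot $C$, and the case of bi-Lipschitz maps, which Theorem~\ref{thm:map} does not address.

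\end{document}
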